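# Smoothing in persistent Dynamic Bayesian Networks, one family at a time

Claude

*Autonomous unpublished manuscript*

## Abstract

A binary variable is *persistent* if it never turns off once it has turned on. Šingliar and Dash showed that a Dynamic Bayesian Network of such variables, with $N$ nodes per slice and $M$ slices, can be smoothed exactly in $O(MN)$ time when the slice is a chain or a tree. For a polytree of in-degree $U$, their bound is $O((M+1)^U)$ time per family. We give a short proof that uses none of their special-purpose recurrences. Any message about a persistent variable can be charged to the single transition at which the variable turns on. A family together with its messages is therefore a small weighted Markov chain, and one forward–backward routine computes every message. The proof also improves the polytree bound to $O(MN)$ for each fixed $U$.

## 1 Introduction

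Many monitored systems change in one direction only: a bearing cracks, or a seal starts to leak, and the damage remains. A Dynamic Bayesian Network (DBN) describes such a component by a binary variable with an absorbing state. Slice-by-slice inference in these models is generally exponential in the number of components.

Šingliar and Dash [9] avoided this cost by replacing each trajectory with its *changepoint* and running belief propagation [7] on the changepoints. A message along one arc is then a matrix–vector product of quadratic cost, and their main task is to remove a factor of $M$. They split each sum according to whether the child turns on before its parent, turns on once its parent is on, or never turns on. Each part gets its own formula. Upward messages, downward messages, observed leaves and multiple parents are all treated separately.

In this paper we store messages as functions of the changepoint, but compute them on the original binary variables. A one-line identity converts the first form into the second. After that, the order in which variables turn on never has to be examined.

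The ingredients are known. The changepoint transformation comes from [9], the forward–backward procedure is classical [8], and our downward pass is the division step of junction tree propagation [6]. Messages over trajectories have been approximated by Markov processes [5] and represented by finite-state machines [4] and matrix products [2, 3]. The closest precedent is a remark of Crotti and Braunstein [3] that susceptible–infected trajectories have matrix product representations of finite bond dimension. Equation 1 below is a form of that fact, and we claim no novelty for it. Belief propagation with cost linear in the horizon is also known for epidemics with independent transmissions and bounded recovery times [1]. Our contribution is to show that the identity alone can replace the recurrences of [9], for arbitrary conditional probability tables, and that it improves their polytree bound. Everything we use is proved below.

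Section 2 sets up the model and states the theorem. Section 3 proves the linear bound for chains, trees and polytrees. Section 4 treats unbounded in-degree and non-persistent hidden nodes. Section 5 compares the two derivations, and Section 6 concludes.

## 2 Notation and changepoints

The *prototype* is a polytree, that is, a directed graph whose underlying undirected graph is a tree. It has $N\ge2$ nodes and largest in-degree $U$. Chains and causal trees have $U=1$. The DBN contains one copy of the prototype for each time $t=1,\dots,M$. Upper indices denote time. There are two kinds of node.

- A *persistent* node $X_k$ is binary. The variable $X_k^t$ depends on its parents in slice $t$ and, for $t>1$, on $X_k^{t-1}$. If $X_k^{t-1}=1$, then $X_k^t=1$.
- A *sensor* is a leaf that depends only on its parents in the same slice. Its distribution is arbitrary.

The conditional probability distributions (CPDs) may vary with $t$ and may contain zeros. The evidence $E$ gives the values of any variables in any slices. For continuous readings, $P(E)$ is a density. An arithmetic operation or a CPD evaluation has unit cost, and memory means working memory.

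**Theorem.** *The likelihood $P(E)$ and, if it is positive, the posteriors of all changepoints and all variables $X_k^t$ can be computed exactly*

*(a) in $O(U3^U MN)$ time and $O(MN+2^UM)$ memory, or*

*(b) in $O(N(M+1)^U)$ time and $O(MN)$ memory.*

*The implied constants are absolute.*

The main results of [9] are part (b) and its special case $U=1$. For every fixed $U$, part (a) gives $O(MN)$ time and memory, so it contains those results. Part (b) needs a separate argument only when $U$ is allowed to grow.

Pad each persistent trajectory with $x^0=0$ and $x^{M+1}=1$. It then has exactly one jump, at its *changepoint* $j=\min\{t:x^t=1\}\in\{1,\dots,M+1\}$. A *table* is a nonnegative function on this set. The difference $x^t-x^{t-1}$ is $1$ at $t=j$ and $0$ elsewhere. So, with $0^0=1$, **every** table $h$ satisfies

$$
h(j)=\prod_{t=1}^{M+1}h(t)^{\,x^t-x^{t-1}}. \tag{1}
$$

The *family* $A_i$ of node $i$ consists of the persistent nodes among $i$ and its parents. Multiplying the CPDs of node $i$ over time gives a function of the changepoints in its family:

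$$
F_i(j_{A_i})=\prod_{t=1}^{M+1}f_i^t\bigl(x_{A_i}^{t-1},x_{A_i}^t\bigr). \tag{2}
$$

Here $f_i^t$ is the CPD entry at time $t$, and $f_i^{M+1}=1$. For a sensor, $f_i^t$ is the likelihood of the reading, or $1$ if the reading is missing. We never tabulate $F_i$.

The direct observations of $X_k$ confine $j_k$ to an interval. Let $h_k$ be its indicator, which takes $O(M)$ time to write down. The joint probability of the changepoints and the evidence is

$$
W=\prod_k h_k(j_k)\prod_i F_i(j_{A_i}). \tag{3}
$$

For a function $G$ of changepoints, the *marginal* $[G]_k(t)$ is the sum of $G$ over all arguments with $j_k=t$. It suffices to compute the marginals of $W$. Each of them sums to $P(E)$, normalizing gives the posterior of $j_k$, and cumulative sums give $P(X_k^t=1\mid E)$.

## 3 Inference in persistent DBNs

Consider first one arc of a chain. Let the parent carry a table $g$ and the child a table $h$. At time $t\le M$, a child that is still off turns on with probability $p$ if the parent is on, and $\hat p$ otherwise. By Equation 1, we may charge each table when its variable jumps. The pair (parent, child) then moves through the states $00,01,10,11$ with transition weights

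$$
\begin{pmatrix}
1-\hat p&\hat p\,h(t)&g(t)(1-p)&g(t)\,p\,h(t)\\
0&1&0&g(t)\\
0&0&1-p&p\,h(t)\\
0&0&0&1
\end{pmatrix}.
$$

Four states suffice, however complicated $g$ and $h$ are. We now carry this out for an arbitrary family.

### 3.1 Computing the marginals of one family

The *local problem* for a factor $F(j_A)$ is this: given tables $h_k$ for $k\in A$, find all marginals of $G=F\prod_{k\in A}h_k$.

**Lemma 1.** *If $F$ has the form of Equation 2 and $|A|=a$, its local problem can be solved in $O(a3^aM)$ time and $O(2^aM)$ memory.*

*Proof.* Changepoint vectors $j_A$ correspond bijectively to paths $\mathbf 0=x^0\le x^1\le\dots\le x^{M+1}=\mathbf 1$ in $\{0,1\}^A$, ordered coordinatewise. By Equation 1, $G$ is the product along the path of the weights

$$
w^t(y,z)=f^t(y,z)\prod_{k:\,y_k<z_k}h_k(t),\qquad y\le z .
$$

Let $\alpha^t(z)$ be the total weight of the partial paths from $\mathbf 0$ at time $0$ to $z$ at time $t$. Let $\beta^t(z)$ be the total weight of those from $z$ at time $t$ to $\mathbf 1$ at time $M+1$. Then $\alpha^0$ and $\beta^{M+1}$ are the indicators of $\mathbf 0$ and $\mathbf 1$, and

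$$
\alpha^t(z)=\sum_{y\le z}\alpha^{t-1}(y)\,w^t(y,z),\qquad
\beta^{t-1}(y)=\sum_{z\ge y}w^t(y,z)\,\beta^t(z).
$$

A path has $j_k=t$ exactly when its $t$-th step raises coordinate $k$. Hence

$$
[G]_k(t)=\sum_{y\le z:\;y_k<z_k}\alpha^{t-1}(y)\,w^t(y,z)\,\beta^t(z).
$$

For each $t$ there are $3^a$ pairs $y\le z$, and each costs $O(a)$. Only $\alpha$, $\beta$ and the output are stored. ∎

### 3.2 Upward and downward passes

The families of a chain, listed from the root, have the following property:

$(\ast)$ *Each $A_i$ with $i\ge2$ shares exactly one variable with $A_1\cup\dots\cup A_{i-1}$.*

This is all that we need from the graph.

**Lemma 2.** *Let $W$ be a product as in Equation 3, over the variables $A_1\cup\dots\cup A_n$, with nonnegative factors satisfying $(\ast)$. All its marginals can be found by solving at most two local problems per factor, with $O(Mn)$ additional time and memory.*

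*Proof.* We use induction on $n$. The case $n=1$ is a local problem. For $n>1$, let $v$ be the variable that $A_n$ shares with the earlier families. Write $W=GR$, where

$$
G=F_n\prod_{k\in A_n\setminus\{v\}}h_k
$$

and $R$ is the product of the other terms. The only argument common to $G$ and $R$ is $j_v$.

*Upward.* Compute $m=[G]_v$ by solving a local problem with the constant table $1$ at $v$. Summing $W$ over the variables in $A_n\setminus\{v\}$ leaves $mR$. This is an instance with $n-1$ factors, in which $h_v$ is replaced by $mh_v$. By induction we obtain its marginals, and these are marginals of $W$. One of them is $b=[W]_v=m\,[R]_v$.

*Downward.* Summing $W$ over the variables outside $A_n$ leaves

$$
G\cdot[R]_v(j_v)=G\cdot\frac{b(j_v)}{m(j_v)},
$$

where $0/0$ is read as $0$. The equality holds even when $m(j_v)=0$, because $G$ is nonnegative and so vanishes there. A second local problem, with the table $b/m$ at $v$, gives the remaining marginals.

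Outside the local problems, each level updates one table in place, stores $m$ and forms $b/m$, all at cost $O(M)$. ∎

### 3.3 Causal trees and polytrees

List the nodes of the prototype in breadth-first order, ignoring directions. Each node $i$ after the first is joined to the earlier nodes by one arc, say $v\to w$, where $i$ is one of the two ends. Deleting this arc splits the tree into two sides, with $i$ on one side and all earlier nodes on the other.

Every node's family lies on that node's own side, except that $A_w$ contains $v$. So $v$ is the only variable that $A_i$ can share with an earlier family. It is indeed shared: $v$ has a child, so it is persistent and belongs to both $A_v$ and $A_w$. Thus $(\ast)$ holds.

There are $N$ families, each of size at most $U+1$. Lemmas 1 and 2 now give part (a) of the theorem. ∎

The last local problem solved for a family $A$ also yields $\alpha^t(z)\beta^t(z)=P(X_A^t=z,E)$. After normalization, these are the weights with which a sensor's CPD is mixed to give the posterior of a missing reading.

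## 4 Further generalizations

Lemma 2 does not depend on how the local problems are solved. Both extensions use this freedom.

### 4.1 Polytrees of unbounded in-degree

When $U$ grows, the workspace of Lemma 1 may exceed $O(MN)$. To save memory we can enumerate changepoints, as in [9].

For a family of size $a\ge3$, enumerate the changepoints of $a-2$ members depth first. At each search node, keep the product of the table values fixed so far. Also keep, for each $t$, the offset into the CPD determined by the fixed bits. This takes $O(M)$ work per node.

At a leaf, what remains is a local problem in two variables, scaled by the stored product. Lemma 1 solves it in $O(M)$ time, and we add the result to the marginals of those two variables. Each search node returns the total weight below it. We add that total to the marginal of the variable fixed at the node, at the value chosen there.

There are at most $2(M+1)^{a-2}$ search nodes. The local problem therefore takes $O((M+1)^{a-1})$ time and $O(aM)$ memory. Families with $a\le2$ cost $O(M)$ by Lemma 1. Since $a\le\min(U+1,N)$, Lemma 2 gives part (b). ∎

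### 4.2 Non-persistent nodes

Šingliar and Dash also sketch an extension to hidden non-persistent nodes whose neighbors are all persistent. Let each such node $C$ have at most $q$ states and possibly an arc $C^{t-1}\to C^t$. Assume that no two of these nodes share a child, which is automatic in a causal tree.

Following their idea of enlarging the clique, multiply together the factors of $C$ and of its children, and sum out $C^{1:M}$. The result is one factor in the changepoints of the $B$ parents, children and co-parents of $C$. In a tree these are just its neighbors.

To solve the local problem for this factor, append $C^t$ to the state in Lemma 1. This coordinate is exempt from monotonicity and takes a fixed dummy value at times $0$ and $M+1$. Each step has at most $3^Bq^2$ transitions, and each weight is a product of $O(B)$ numbers. The cost is $O(B3^Bq^2M)$, and the posterior of $C^t$ is read from $\alpha^t\beta^t$.

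The merged groups are disjoint and connected, so contracting them leaves a polytree. Every remaining arc has a persistent tail. The argument of Section 3.3 therefore gives $(\ast)$ for the merged factors, and Lemma 2 applies. For fixed $B$ and $q$, the cost per node is $O(M)$, compared with $O((M+1)^B)$ in [9].

The sketch in [9] does not discuss shared children, and we claim no bound for that case. To see the obstacle, take the prototype $C_1\to D_1\leftarrow C_2\to D_2\leftarrow\cdots$ and observe every persistent $D_i$ to be off throughout. The variables $C_i^t$ then form a pairwise Markov field on a two-dimensional grid.

## 5 Comparison with the original derivation

We report no experiments. The table shows what replaces each part of the original argument.

| Task | In [9] | Here |
|---|---|---|
| Upward message | Three-way split and three recurrences (Eqs. 6–12) | Lemma 1 |
| Observed leaves | A further recurrence (Eqs. 13–16) | Lemma 1 |
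| Downward message and roots | A second split and further recurrences, not fully derived (Eqs. 17–20 and following text) | Lemma 1 |
| Several parents | Modified recurrences inside an enumeration (Eqs. 24–26) | Lemma 1 |
| Time-varying CPDs | Running products in place of powers | No change needed |
| Combining messages | Identification with Pearl's algorithm (Eqs. 21–23) | Lemma 2 |

Several recurrences in [9] divide by a transition probability or an observation likelihood, so as written they require these to be nonzero. Lemma 1 uses only sums and products. The one division in Lemma 2 is justified for zeros as well.

## 6 Conclusions and future work

A persistent variable jumps once, so every function of its trajectory is a product of transition weights. Eliminating a family therefore only changes the transition weights of one neighbor, and forward–backward can be applied again. This gives exact smoothing in $O(MN)$ time and memory on chains, trees and polytrees of bounded in-degree. In particular, the quadratic growth in $M$ reported in [9] for networks with two parents per node can be avoided.

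Like the original algorithm, ours works on a whole window at once. It does not settle whether persistence also allows exact filtering at a cost per new slice that is polynomial in $N$ and independent of $M$.
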